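\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{pro}[dfn]{Problem}
\newtheorem{exa}[dfn]{Example}
\newtheorem{alg}[dfn]{Algorithm}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\bs}{\hfill$\blacksquare$}

\title{Two concentric balls give a short proof of the parametrized complexity of all $k$-nearest neighbors search on paired compressed cover trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact search for the $k$ nearest neighbors in a reference set $R$ of every point of a query set $Q$ in an arbitrary metric space.
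In 2022 Elkin and Kurlin bounded the time of this search on paired compressed cover trees in terms of expansion constants, a height and an imbalance.
We give a short self-contained proof for the same algorithm.
The set of reference points that survive a pruning step lies between two balls around the query point.
The inner ball gives correctness, the outer ball bounds the work, and both come from one inequality for the $k$-th smallest of several numbers.
The proof also reduces the coefficient of $k$ from a product of seven expansion constants to a single one.
\end{abstract}

\section{The $k$-nearest neighbor problem and outline of a shorter proof}
\label{sec:intro}

Let a query set $Q$ and a reference set $R$ be finite non-empty subsets of a metric space $(X,d)$, and fix an integer $1\le k\le |R|$.
Computing all distances between $Q$ and $R$ takes time $|Q|\cdot|R|$, where one distance has unit cost.
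A search on paired trees saves time by letting close query points share their candidate neighbors.
We write $\bar B(q,t)=\{x\in X\mid d(q,x)\le t\}$.

\begin{dfn}[$k$-th distance and enlarged neighborhoods]
\label{dfn:near}
For $q\in X$, let $d_k(q)$ be the $k$-th smallest of the numbers $d(q,x)$, $x\in R$, counted with multiplicity.
For $s\ge0$, set
$\Near(q,s)=R\cap\bar B(q,d_k(q)+s)$.
\bs
\end{dfn}

\begin{pro}[all $k$-nearest neighbors]
\label{pro:knn}
For every $q\in Q$, find distinct points $p_1,\dots,p_k\in R$ such that $d(q,p_n)=d_n(q)$ for $n=1,\dots,k$.
\bs
\end{pro}

Ties may be broken arbitrarily.
A point $q\in R$ counts as its own first neighbor.
To exclude it, search for $k+1$ neighbors, which changes all bounds below by a constant factor.
\medskip

Section~\ref{sec:review} recalls the main result \cite[Theorem~6.8]{paired} of Elkin and Kurlin and compares the two proofs.
Section~\ref{sec:tools} collects the definitions and three tools.
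Section~\ref{sec:traversal} describes their algorithm and counts its calls.
Section~\ref{sec:main} proves correctness in Theorem~\ref{thm:correct} and the time complexity in Theorem~\ref{thm:time}.

\section{Review of past proofs for searches on single and paired trees}
\label{sec:review}

\textbf{One tree.}
In 2006 Beygelzimer, Kakade and Langford \cite{bkl} introduced cover trees and analyzed them through the expansion constant of Karger and Ruhl \cite{kr}.
In 2015 Curtin \cite[Section~5.3]{curtin} noticed a gap in their count of iterations, which was confirmed by the examples in \cite{counter}.
In 2023 \cite[Theorem~4.9]{single} obtained the time $O((k+\log|R|)\log k)$ per query for bounded expansion constants.
Summed over $Q$, this estimate has the term $|Q|\log|R|$, so it does not imply the bound $(*)$ below, which is linear in $|Q|$ for a balanced tree on $Q=R$.
\medskip

\textbf{Two trees.}
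In 2009 Ram, Lee, March and Gray \cite{ram} analyzed a joint traversal of cover trees on $Q$ and $R$ for $k=1$, see \cite[Section~6]{counter} for a gap in that analysis.
In 2015 Curtin, Lee, March and Ram \cite{plug} proved a bound for $k=1$ that accounts for unbalanced trees.
In 2022 Elkin and Kurlin \cite[Theorem~6.8]{paired} solved Problem~\ref{pro:knn} for every $k$, given compressed cover trees on $Q$ and $R$, in time
$$O\Big(c_m^4\cdot\max\{c_{qr}^3k,\;c_m^7\}\cdot\log(2k)\cdot\big(|H|+|Q|+I\big)\Big).\eqno{(*)}$$
The expansion constants $c_m,c_{qr}$, the height $|H|$ and the imbalance $I$ are recalled in section~\ref{sec:tools}.
We write $\log(2k)$ for their $\log(k)$ so that the factor does not vanish at $k=1$.
We know of no other proof of $(*)$.
\medskip

The proof in \cite{paired} rests on sixteen auxiliary statements and analyzes the pruning rule twice.
For correctness, \cite[Lemma~6.4]{paired} takes an extremal failing recursion and considers the neighbors of all descendants of a query node.
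For the time, \cite[Lemma~4.16]{paired} locates a special true neighbor, called a $\beta$-point.
These arguments are supported by several lemmas on unions of distinctive descendant sets.
\medskip

\textbf{The main simplification} is to view the distance used for pruning as the $k$-th smallest distance after every surviving point has been moved to the center of its cluster.
Moving the reference points and moving the query point then become two cases of the same perturbation inequality, Lemma~\ref{lem:stable}.
Its two sides give both inclusions of Lemma~\ref{lem:balls} in one forward induction.
No $\beta$-point, extremal recursion or set of query descendants is needed.
Since the outer inclusion controls all surviving points, not just their centers, we get the stronger bound
$$O\Big(\max\{c_{qr}k,\;c_m^{11}\}\cdot\log(2k)\cdot\big(|H|+|Q|+I\big)\Big).\eqno{(**)}$$

\textbf{Ideas from past work.}
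The algorithm, its parameters and the count of reference expansions are from \cite{paired}, which builds on \cite{plug}.
The packing argument and the split into near and far cases in Lemma~\ref{lem:sizes} go back to \cite{bkl}.
In the far case, \cite[Theorem~4.9]{single} also bounds all surviving points, in order to stop a single-tree search early.
Lemma~\ref{lem:stable} is folklore.
Har-Peled and Raichel \cite{net} use such stability of neighbor distances when points are moved to a weighted net.

\section{Compressed cover trees and three tools for the proof}
\label{sec:tools}

\begin{dfn}[compressed cover tree, {\cite[Definition~3.1]{paired}}]
\label{dfn:tree}
A \emph{compressed cover tree} $\T(R)$ is a rooted tree on the vertex set $R$ with integer \emph{levels} $l(p)$ and two properties.
\smallskip

\noindent
\emph{Covering}: if $b$ is a child of $a$, then $l(b)<l(a)$ and $d(a,b)\le2^{l(b)+1}$.
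\smallskip

\noindent
\emph{Separation}: for each $i\in\mathbb Z$, distinct points of $C_i=\{p\in R\mid l(p)\ge i\}$ are more than $2^i$ apart.
\bs
\end{dfn}

Here a node is its own descendant but not its own child.
The sets $C_i$ always refer to $\T(R)$.
The trees $\T(Q),\T(R)$ are the input.
Every node stores its children in decreasing order of levels, and every reference node stores its number of descendants.
The search in \cite{paired} relies on the same precomputed data, see \cite[Definition~4.3 and Lemma~4.7]{paired}.

\begin{dfn}[expansion constants]
\label{dfn:expansion}
For a finite set $Y\subseteq X$, let $c(Y)$ be the least $c\ge2$ such that
$|Y\cap\bar B(y,2t)|\le c\,|Y\cap\bar B(y,t)|$ for all $y\in Y$ and $t\ge0$.
Let $c_m=c_m(R)$ be the infimum of $c(Y)$ over all finite $Y$ with $R\subseteq Y\subseteq X$.
Set $c_{qr}=\max_{q\in Q}c(R\cup\{q\})$.
\bs
\end{dfn}

\begin{dfn}[height and imbalance, {\cite[Definitions~3.10 and 5.1]{paired}}]
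\label{dfn:imbalance}
Let $l_{\min}$ be the lowest level in $\T(R)$.
Let $l_{\max}$ be one plus the highest level of a non-root node, or $l_{\min}$ if $|R|=1$.
The \emph{height set} is $H=H(\T(R))=\{l_{\min},l_{\max}\}\cup\{i\mid C_{i-1}\ne C_i\}$.
The \emph{imbalance} is
$I=I(\T(Q),\T(R))=\sum_{q\in Q}|\{i\in H\mid i\le l(q)\}|$, where $l(q)$ is the level in $\T(Q)$.
\bs
\end{dfn}

\begin{dfn}[clusters]
\label{dfn:cluster}
Let $i\in\mathbb Z\cup\{-\infty\}$ and $a\in C_i$, where $C_{-\infty}=R$.
The \emph{cluster} $\Sd_i(a)$ consists of its \emph{center} $a$ and all descendants of those children of $a$ whose level is less than $i$.
In particular, $\Sd_{-\infty}(a)=\{a\}$.
\bs
\end{dfn}

Clusters are the distinctive descendant sets of \cite[Definition~4.1]{paired}.

\begin{exa}[clusters on a line]
For $R=\{0,2,3,7\}\subset\mathbb R$, take the root $0$ at level $3$, its children $7$ and $3$ at levels $2$ and $1$, and the child $2$ of $3$ at level $-1$.
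Then $\Sd_3(0)=R$ splits into $\Sd_2(0)=\{0,2,3\}$ and $\Sd_2(7)=\{7\}$.
Next $\Sd_2(0)$ splits into $\Sd_1(0)=\{0\}$ and $\Sd_1(3)=\{2,3\}$.
\bs
\end{exa}

The first two tools are standard.
Their short proofs are in appendix~\ref{sec:proofs}.

\begin{lem}[radius and splitting of a cluster]
\label{lem:cluster}
Let $i\in\mathbb Z$ and $a\in C_i$.
Then $\Sd_i(a)\subseteq\bar B(a,2^{i+1})$.
Moreover, $\Sd_i(a)$ is the disjoint union of the clusters $\Sd_{i-1}(b)$, where $b$ runs over $a$ and its children of level $i-1$.
\end{lem}

\begin{lem}[packing]
\label{lem:packing}
Let $\rho\ge0$ and let $\mu$ be an integer with $2^\mu\ge4\rho+1$.
For every $i\in\mathbb Z$, any closed ball of radius $\rho\cdot2^i$ in $X$ contains at most $c_m^\mu$ points of $C_i$.
\end{lem}

For a real function $f$ on a finite set $V$ with $|V|\ge k$, let $f_{(k)}$ be its $k$-th smallest value, counted with multiplicity.
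Call $f(x)-f_{(k)}$ the \emph{$f$-excess} of $x$.
Thus $\Near(q,s)$ consists of the points with excess at most $s$ for the function $d(q,\cdot)$ on $R$.

\begin{lem}[stability of the excess]
\label{lem:stable}
If $|f-g|\le\varepsilon$ on $V$, then the $f$-excess and the $g$-excess of any $x\in V$ differ by at most $2\varepsilon$.
\end{lem}
\begin{proof}
At least $k$ points satisfy $f\le f_{(k)}$ and hence $g\le f_{(k)}+\varepsilon$.
So $g_{(k)}\le f_{(k)}+\varepsilon$, and by symmetry $|f_{(k)}-g_{(k)}|\le\varepsilon$.
Now add $|f(x)-g(x)|\le\varepsilon$.
\end{proof}

\section{The traversal of paired trees and the number of its calls}
\label{sec:traversal}

Algorithm~\ref{alg:search} is \cite[Algorithm~6.3]{paired} with its subroutines written out.
Appendix~\ref{sec:code} matches the notations and lists the small corrections that the printed pseudo-code needs.
We use the conventions $\max\emptyset=-\infty$ and $2^{-\infty}=0$.

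\begin{alg}[search on paired trees]
\label{alg:search}
Run $\Search(q_0,l(q_0),\{r\},l(r))$ for the roots $q_0$ of $\T(Q)$ and $r$ of $\T(R)$.
A call $\Search(q,j,A,i)$ has a query node $q$, a set of candidates $A\subseteq C_i$ and levels $j,i$.
It performs Step~1 and then exactly one of Steps~2--4.
\begin{enumerate}
\item \emph{Skipping levels.} Set
\begin{align*}
j&\leftarrow1+\max\{l(q')\mid q'\text{ is a child of }q,\ l(q')<j\},\\
i&\leftarrow1+\max\{l(b)\mid b\text{ is a child of a node of }A,\ l(b)<i\}.
\end{align*}
\item \emph{Output}, if $i=j=-\infty$.
Report the $k$ points of $A$ nearest to $q$, sorted by distance.
\item \emph{Query expansion}, if $j\ge i$ and $j\ne-\infty$.
Call $\Search(q',j-1,A,i)$ for $q'=q$ and for every child $q'$ of $q$ of level $j-1$.
\item \emph{Reference expansion}, if $j<i$.
Let $A^+$ consist of the nodes of $A$ and their children of level $i-1$.
Find the least $\delta$ such that the clusters $\Sd_{i-1}(b)$ with $b\in A^+\cap\bar B(q,\delta)$ have total size at least $k$.
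Call $\Search(q,j,A',i-1)$ for
$$A'=\{b\in A^+\mid d(q,b)\le\delta+2^{i+1}+2^{j+2}\}.\eqno{\blacksquare}$$
\end{enumerate}
\end{alg}

Lemma~\ref{lem:balls}, which does not use the count below, will show that $\delta$ always exists.

\begin{lem}[number of calls]
\label{lem:calls}
Algorithm~\ref{alg:search} makes at most $|H|+I+3|Q|$ calls and reaches Step~2 exactly once for each $q\in Q$.
\end{lem}
\begin{proof}
An expansion with a query node $q$ makes exactly one further call with the same node.
So the calls with the node $q$ form a chain, along which $i$ and $j$ never increase.
The query expansions of this chain start the chains of the children of $q$, one non-empty level at a time.
The chain can end only in Step~2, when every child has been started exactly once.

The reference expansions of a chain have distinct values $i\in H$.
If $q\ne q_0$, the chain was started by a query expansion with $i\le j=l(q)+1$, so it has at most $|\{i\in H\mid i\le l(q)\}|+1$ reference expansions.
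The chain of $q_0$ has at most $|H|$ of them.
Hence all chains end.
In total there are $|Q|$ outputs, at most $|Q|$ query expansions and at most $|H|+I+|Q|$ reference expansions.
\end{proof}

\section{Two concentric balls give correctness and the time complexity}
\label{sec:main}

The \emph{surviving set} of a call is $U=\bigcup_{a\in A}\Sd_i(a)$.
The first call has the single cluster $U=R$.
Step~1 changes no cluster, because the nodes of $A$ have no children at the skipped levels.
Step~3 changes none either.
By Lemma~\ref{lem:cluster}, Step~4 splits the clusters and then discards some of the parts.
So the union defining $U$ is always disjoint.

\begin{lem}[the surviving set lies between two balls]
\label{lem:balls}
Every call satisfies $\Near(q,2^{j+2})\subseteq U$.
In every reference expansion, $\delta$ exists and the new surviving set $U'$ satisfies
$$\Near(q,2^{j+2})\subseteq U'\subseteq\Near(q,6\cdot2^i).$$
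\end{lem}
\begin{proof}
We use induction on the depth of a call.
The inclusion $\Near(q,2^{j+2})\subseteq U$ holds initially as $U=R$.
Step~1 preserves it, since $j$ does not increase.
\smallskip

\noindent
\emph{Moving the query point.}
In Step~3 we have $d(q,q')\le2^j$ by the covering property.
Lemma~\ref{lem:stable} for the functions $d(q,\cdot)$ and $d(q',\cdot)$ on $R$ gives
$\Near(q',2^{j+1})\subseteq\Near(q,2^{j+2})\subseteq U$.
This is the claim for the new call, whose query level is $j-1$.
\smallskip

\noindent
\emph{Moving the reference points.}
In Step~4 every $x\in U$ lies in a unique cluster $\Sd_{i-1}(\hat x)$ with $\hat x\in A^+$, and $d(x,\hat x)\le2^i$ by Lemma~\ref{lem:cluster}.
Consider the functions $f(x)=d(q,x)$ and $g(x)=d(q,\hat x)$ on $U$.
Since $U\supseteq\Near(q,0)$, we have $|U|\ge k$ and $f_{(k)}=d_k(q)$.
The definition of $\delta$ says exactly that $\delta=g_{(k)}$.
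So $U'$ consists of the points of $U$ with $g$-excess at most $2^{i+1}+2^{j+2}$.
By Lemma~\ref{lem:stable} the two excesses differ by at most $2^{i+1}$, hence
$$\Near(q,2^{j+2})\subseteq U'\subseteq\Near(q,2^{i+2}+2^{j+2}).$$
The left inclusion continues the induction, and $j\le i-1$ gives $2^{i+2}+2^{j+2}\le6\cdot2^i$.
\end{proof}

\begin{thm}[correctness from the inner ball]
\label{thm:correct}
Algorithm~\ref{alg:search} solves Problem~\ref{pro:knn}.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:calls} every $q\in Q$ reaches Step~2.
There all clusters are single points, so $A=U\supseteq\Near(q,0)$ by Lemma~\ref{lem:balls}.
\end{proof}

\begin{lem}[few candidates from the outer ball]
\label{lem:sizes}
All sets $A$ and $A^+$ in Algorithm~\ref{alg:search} have at most $M=\max\{c_{qr}k,\,c_m^{11}\}$ points.
\end{lem}
\begin{proof}
We claim that every call has $|U|\le c_{qr}k$ or $|A|\le c_m^7$.
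Initially $|A|=1$, and only reference expansions change $A$ or $U$.
Consider such an expansion and set $s=6\cdot2^i$.
Lemma~\ref{lem:balls} gives $A'\subseteq U'\subseteq\bar B(q,d_k(q)+s)$.
\smallskip

\noindent
\textbf{Case} $d_k(q)>s$.
The radius $t=(d_k(q)+s)/2$ is less than $d_k(q)$, so $\bar B(q,t)$ contains at most $k$ points of $R\cup\{q\}$.
Since $U'\subseteq\bar B(q,2t)$, we get $|U'|\le c_{qr}k$.
\smallskip

\noindent
\textbf{Case} $d_k(q)\le s$.
The set $A'\subseteq C_{i-1}$ lies in a ball of radius $2s=24\cdot2^{i-1}$.
Since $4\cdot24+1\le2^7$, Lemma~\ref{lem:packing} gives $|A'|\le c_m^7$.
\smallskip

The claim is proved, and $|A|\le M$ follows from $A\subseteq U$.
In Step~4, a node $a\in A$ and its children of level $i-1$ lie in $C_{i-1}\cap\bar B(a,2\cdot2^{i-1})$.
So $|A^+|\le c_m^4|A|$ by Lemma~\ref{lem:packing}.
As also $A^+\subseteq U$, the claim gives $|A^+|\le M$.
\end{proof}

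\begin{thm}[time complexity of the search on paired trees]
\label{thm:time}
Let $\T(Q),\T(R)$ be compressed cover trees on finite subsets $Q,R$ of any metric space, and let $1\le k\le|R|$.
Algorithm~\ref{alg:search} finds the $k$ nearest neighbors in $R$ of all points of $Q$ in time
$$O\Big(\max\{c_{qr}k,\;c_m^{11}\}\cdot\log(2k)\cdot\big(|H|+|Q|+I\big)\Big).$$
\end{thm}
\begin{proof}
By Theorem~\ref{thm:correct} and Lemma~\ref{lem:calls}, it suffices to spend time $O(M\log(2k))$ per call, with $M$ from Lemma~\ref{lem:sizes}.
Keep $A$ as a read-only list in which each node $a$ carries the size $|\Sd_i(a)|$ and a pointer to its first child of level less than $i$.
Keep a similar pointer for $q$.
Then Step~1 takes time $O(M)$.
Step~3 takes constant time for each new call, which we charge to that call.
Step~2 takes time $O(M\log(2k))$ with a binary heap of size $k$.

Step~4 builds a new list $A^+$ in time $O(M)$ by advancing copies of the pointers.
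The cluster size of each new child is its number of descendants, and this number is subtracted from the cluster size of its parent.
A heap selects and sorts the $\min\{k,|A^+|\}$ points of $A^+$ nearest to $q$ in time $O(M\log(2k))$.
Clusters are non-empty and $|U|\ge k$, so the running sum of cluster sizes along this sorted list reaches $k$.
It first does so at distance $\delta$.
One more pass over $A^+$ gives $A'$.
\end{proof}

\begin{cor}[the bounds of {\cite[Theorem~6.8 and Corollary~6.9]{paired}}]
\label{cor:original}
Algorithm~\ref{alg:search} runs in time $(*)$, and also in time $O\big(c_{qr}^{11}\,k\log(2k)\cdot(|H|+|Q|+I)\big)$.
\end{cor}
\begin{proof}
Taking $Y=R\cup\{q\}$ in Definition~\ref{dfn:expansion} shows that $2\le c_m\le c_{qr}$.
Therefore $\max\{c_{qr}k,c_m^{11}\}\le c_m^4\max\{c_{qr}^3k,c_m^7\}\le c_{qr}^{11}k$.
\end{proof}

\section{Conclusions and discussion of the simplified proof}
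\label{sec:conclusions}

Corollary~\ref{cor:original} recovers the main theorem of \cite{paired} for the same algorithm, in every metric space and for every $k$.
Lemma~\ref{lem:balls} also explains the pruning threshold.
The term $2^{i+1}$ pays for moving reference points to their centers.
The term $2^{j+2}=2(2^j+2^{j-1}+\cdots)$ pays for all later moves of the query point.
\medskip

Correctness uses only the covering property of the two trees.
Separation in $\T(R)$ and the expansion constants enter only through Lemma~\ref{lem:sizes}.
Separation in $\T(Q)$ is never used, as Elkin and Kurlin observed for their traversal bound \cite[Theorem~5.7]{paired}.
As in \cite{paired}, the estimates exclude the time needed to build the trees, and they are near linear only when the imbalance is near linear.

\appendix

\section{Comparison with the printed pseudo-code for paired trees}
\label{sec:code}

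No proof above depends on this appendix.
The sets $A,A^+,A'$ are $R_i,\mathcal C(R_i),R_{i-1}$ in \cite[Algorithm~5.5]{paired}, and Step~1 collects lines 9 and 15 of that algorithm.
The number $\delta$ is the distance $d(q,\lambda)$ in \cite[Algorithm~6.2]{paired}, and the pruning threshold is unchanged.
We read the printed text with the following corrections.

\begin{enumerate}
\item
Line 7 admits all children with $l(a)\ge i-1$, which would bring back higher children that were already discarded.
We add only children of level $i-1$.
The proof of \cite[Lemma~6.7]{paired} assumes this reading, and \cite[Algorithm~4.3]{single} makes it explicit.
\item
Line 15 should look for children below level $j-1$ rather than below $j$.
Otherwise the call with $q'=q$ repeats forever.
\item
The next level is undefined when no children remain.
We set it to $-\infty$, so $i=-\infty$ plays the role of $i=l_{\min}$.
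Lines 2--3 repeat the same output in every such call of a chain, while we report it once.
Our bound on the time per call covers both versions.
\item
The statement of \cite[Theorem~6.8]{paired} prints the two arguments of $I$ in reverse order.
We use the order of \cite[Definition~5.1]{paired}, which is also the order in the proof of that theorem.
\end{enumerate}

\section{Proofs of the two standard lemmas from section~\ref{sec:tools}}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
On the path from $x\in\Sd_i(a)$ up to $a$, the nodes other than $a$ have distinct levels less than $i$.
The covering property gives $d(x,a)\le\sum_{h<i}2^{h+1}=2^{i+1}$.
The difference $\Sd_i(a)\setminus\Sd_{i-1}(a)$ is the disjoint union of the subtrees rooted at the children $b$ of $a$ of level $i-1$.
Each such subtree equals $\Sd_{i-1}(b)$, because all children of $b$ have levels less than $i-1$.
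\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Let $P$ be the set of points of $C_i$ in the given ball, and assume that $P\ne\emptyset$.
Take any finite $Y$ with $R\subseteq Y\subseteq X$.
By separation, the sets $Y\cap\bar B(p,2^{i-1})$ for $p\in P$ are disjoint.
Let the smallest of them have center $u$ and size $n\ge1$.
All of them lie within distance $2\rho\cdot2^i+2^{i-1}\le2^\mu\cdot2^{i-1}$ of $u$.
Doubling the radius $\mu$ times gives $|P|\cdot n\le c(Y)^\mu\cdot n$.
Divide by $n$ and take the infimum over $Y$.
\end{proof}

\end{document}
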